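# Almost complete rates in recursive relative regression: sharp inverse moments and adaptation at each fixed law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lessak, Mezhoud and Mohdeb obtained a pointwise almost complete rate for the recursive relative regression estimator with i.i.d. data, assuming inverse moments of every order. We give a necessary and sufficient condition for its stochastic part, for unimodal kernels, a nonzero target and an inverse moment of order above four. We also find the exact constant when the design density and the first four conditional inverse moments are continuous. At the bandwidth $(\log n/n)^{1/5}$, nine inverse moments suffice and no smaller order does. We then construct a recursive estimator that knows neither the smoothness $s$, apart from an upper bound, nor the inverse moment order $p>2$. At each fixed law it has the optimal almost complete rate $(\log n/n)^{s/(2s+1)}$ if $p\ge4$, and it attains every exponent below the optimal one if $p<4$. This last property is compatible with the exact optimal rate on a Borel set of pairs $(s,p)$, $p<4$, if and only if the set is countable.

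*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 62G20, 60F15.

*Key words and phrases.* Recursive relative regression, almost complete convergence, inverse moments, adaptation.

## 1. Introduction

Relative regression measures a prediction error in proportion to the response. This protects against very large responses, but gives heavy weight to responses close to zero. The accuracy of an estimator therefore depends both on smoothness and on the number of inverse moments of the response.

Let $(T_i,Y_i)$, $i\ge1$, be independent copies of a real pair $(T,Y)$, where $Y\ne0$ almost surely and $T$ has a density $f$. Fix a point $t$ and put $g_j(u)=f(u)E(Y^{-j}\mid T=u)$. Park and Stefanski (1998) [23] showed that the mean squared relative error at $t$ is minimized by
$$r(t)=g_1(t)/g_2(t).$$
Its kernel estimator is due to Jones et al. (2008) [18]. Functional covariates are treated in [12], and censored responses in [6].

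Using the weights of Amiri (2010) [1], Lessak, Mezhoud and Mohdeb (2025) [21] introduced the recursive estimator
$$\widehat r_n^{\,l}(t)=\frac{\widehat g_{1,n}}{\widehat g_{2,n}},\qquad \widehat g_{j,n}=\frac1{D_n}\sum_{i=1}^nW_iY_i^{-j},\tag{1.1}$$
where $l\in[0,1]$, $W_i=h_i^{-l}K((t-T_i)/h_i)$ and $D_n=\sum_{i\le n}h_i^{1-l}$. A ratio with zero denominator is set to zero. Write $X_n=O_{a.co.}(a_n)$ when $\sum_nP(|X_n|>\varepsilon a_n)<\infty$ for some $\varepsilon>0$, and let
$$\delta_n=\frac{\log(n+1)}n,\qquad u_n=\sqrt{\delta_n/h_n}.$$
Under two derivatives and inverse moments of all orders, Theorem 2.7 of [21] states that
$$\widehat r_n^{\,l}(t)-r(t)=O(h_n^2)+O_{a.co.}(u_n).\tag{1.2}$$
The best rate in (1.2) is $\delta_n^{2/5}$.

Laws of the iterated logarithm are known for recursive kernel estimators [17]. They do not give complete convergence, which already for sample means has its own moment conditions [14, 3]. In ordinary regression with finite variance, Ben-Hamou and Guyader [4] obtain optimal deviation bounds for Lipschitz functions, with a tuning that uses the constants of the model. Chichignoud and Lederer [9] adapt to smoothness and noise under a symmetry condition, which is not available for $Y^{-2}$. Uniform adaptation to non-nested classes can cost a power of $n$ [8]. In density estimation with arbitrary contamination, Liu and Gao [22] show that it is impossible when smoothness and contamination level are both unknown.

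This paper improves (1.2) in two ways. First, we determine the tail condition that (1.1) needs, and the constant in its rate. Second, we give a recursive estimator that adapts to smoothness and inverse moments together. With two derivatives it attains the best rate in (1.2) under four inverse moments, without a choice of bandwidth. We also determine how far this adaptation can go. The exponents are those suggested by truncated means [7]. What is new, to our knowledge, is their simultaneous attainment and the description of its limits. As in [21], all statements concern a fixed law, and constants may depend on it.

Section 2 contains the assumptions, results and proofs. Section 3 evaluates the rates in an example, and Section 4 concludes.

## 2. Main results

We use the following assumptions, where $p>2$ and $s>0$.

$[H1]_p$: $\ \sup_{0<h\le1}h^{-1}E\big[(1+|Y|^{-p})\mathbb I_{\{|T-t|\le h\}}\big]<\infty$.

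$[H2]_s$: $\ g_2(t)>0$, and for $j=1,2$ there is a polynomial $\pi_j$ of degree less than $s$ with $|g_j(u)-\pi_j(u)|\le C|u-t|^s$ near $t$.

$[H3]$: $\ K$ is a bounded probability density vanishing outside $[-1,1]$.

$[H4]$: $\ 1\ge h_n\downarrow0$, and $(h_n)$ is regularly varying with index $-\gamma$, where $0\le\gamma<1$.

The set of laws satisfying $[H1]_p$ and $[H2]_s$ is denoted by $\mathcal P(s,p)$. It grows when $s$ or $p$ decreases.

**Remark 2.1.**

- After a change of scale, the assumptions of [21, Theorem 2.7], with $f(t)>0$, imply $[H1]_p$ for every $p$, $[H2]_2$, $[H3]$ and $[H4]$ with $\gamma<1/3$. Here their $[A1]$ is read, as in their proof, as a bound on the conditional moments. Their $[A5]$ gives regular variation by the converse of Karamata's theorem [5, Theorem 1.6.1].
- Let $K$ be bounded, possibly signed, and zero outside $[-1,1]$, with $\int K=1$ and $\int x^kK(x)dx=0$ for integers $1\le k<s$. Put $\bar g_j(h)=E[h^{-1}K((t-T)/h)Y^{-j}]$. For a law in $\mathcal P(s,p)$,
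$$|\bar g_j(h)-g_j(t)|\le Ch^s,\qquad0<h\le1.\tag{2.1}$$
Indeed, $[H2]_s$ gives this for small $h$, and $\bar g_j$ is bounded by $[H1]_p$.
- Under $[H4]$, Karamata's theorem and Potter's bound [5, Section 1.5] give, for $\gamma x<1$, $\eta>0$ and $i'\le i$,
$$\sum_{i\le n}h_i^x\sim\frac{nh_n^x}{1-\gamma x},\qquad\frac{h_{i'}}{h_i}\le C_\eta\Big(\frac i{i'}\Big)^{\gamma+\eta}.\tag{2.2}$$

We begin with the estimator (1.1). Put $r_n=E\widehat g_{1,n}/E\widehat g_{2,n}$, $d_n=D_nu_n$ and
$$J_n(c)=\sum_{i\le n}P(W_iY_i^{-2}>c\,d_n),\qquad J(c)=\sum_{n\ge1}J_n(c).$$
Call $K$ unimodal if it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

**Theorem 2.2.** *Assume $[H3]$, $[H4]$ and $[H1]_p$ for some $p>4$. Let $g_1,g_2$ be continuous at $t$, with $g_2(t)>0$.*

*(i) If $J(c)<\infty$ for every $c>0$, then*
$$\widehat r_n^{\,l}(t)-r_n=O_{a.co.}(u_n).\tag{2.3}$$
*If moreover $g_3,g_4$ are continuous at $t$, then $\sum_nP(|\widehat r_n^{\,l}(t)-r_n|>\varepsilon u_n)$ converges for $\varepsilon>\sqrt2\,\sigma_l$ and diverges for $0<\varepsilon<\sqrt2\,\sigma_l$, where*
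$$\sigma_l^2=\frac{(1-\gamma(1-l))^2}{1-\gamma(1-2l)}\cdot\frac{g_2(t)-2r(t)g_3(t)+r(t)^2g_4(t)}{g_2(t)^2}\int K^2.$$

*(ii) If $r(t)\ne0$ and (2.3) holds, then $J(c)<\infty$ for some $c>0$.*

*(iii) If $K$ is unimodal, then $J(c)$ is finite for all $c>0$ or for none. Hence, if also $r(t)\ne0$, (2.3) holds if and only if $J(1)<\infty$.*

*Proof.* We need a lemma on triangular arrays. Its proof uses the splitting of Erdős [14] and the blocking argument of de Acosta [10].

**Lemma 2.3.** *For each $n$ let $\xi_{n1},\dots,\xi_{nn}$ be independent, with $\sum_iE|\xi_{ni}|^q=O(n^{-\tau})$ for some $q>2$ and $\tau>0$. Put $\Sigma_n=\sum_i(\xi_{ni}-E\xi_{ni})$, and let $0\le V<\infty$.*

*(a) If $\limsup(\log n)\operatorname{Var}\Sigma_n\le V$ and $\sum_n\sum_iP(|\xi_{ni}|>c)<\infty$ for all $c>0$, then $\sum_nP(|\Sigma_n|>x)<\infty$ for $x>\sqrt{2V}$.*

*(b) If $(\log n)\operatorname{Var}\Sigma_n\to V$, this series diverges for $0<x<\sqrt{2V}$.*

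*Proof.* (a) Let $e_n=(\log n)^{-2}$, $\xi''_{ni}=\xi_{ni}\mathbb I_{\{|\xi_{ni}|>e_n\}}$ and $\xi'_{ni}=\xi_{ni}-\xi''_{ni}$. For $k=0,1,2$,
$$\sum_iE\big[|\xi_{ni}|^k\mathbb I_{\{|\xi_{ni}|>e_n\}}\big]\le e_n^{k-q}\sum_iE|\xi_{ni}|^q=O(n^{-\tau/2}).$$
Thus $\sum_iE\xi''_{ni}\to0$ and $\operatorname{Var}\sum_i\xi'_{ni}\le(V+o(1))/\log n$. Take $\sqrt{2V}<y<x$. Bernstein's inequality gives the summable bound
$$P\Big(\Big|\sum_i(\xi'_{ni}-E\xi'_{ni})\Big|>y\Big)\le2\exp\Big(-\frac{y^2\log n}{2V+o(1)}\Big).$$
Put $\eta=(x-y)/2$ and fix an integer $N>2/\tau$. If $|\sum_i\xi''_{ni}|>\eta$, then either at least $N$ terms are nonzero, or some $|\xi_{ni}|$ exceeds $\eta/N$. The first event has probability $O(n^{-N\tau/2})$. The probabilities of the second are summable by assumption.

(b) Fix $R>0$ and let $k_n=\lceil(\log n)/R\rceil$. Since $\max_i\operatorname{Var}\xi_{ni}=O(n^{-2\tau/q})$, we can split $\Sigma_n$ into $k_n$ independent centred blocks, each of variance $(1+o(1))VR/\log^2n$. Their Lyapunov ratios are $O(n^{-\tau}\log^qn)$. So, uniformly over the blocks, the probability of exceeding $x/k_n$ tends to $1-\Phi(x\sqrt{R/V})$, where $\Phi$ is the standard normal distribution function. Therefore
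$$\liminf_n\frac{\log P(\Sigma_n>x)}{\log n}\ge\frac1R\log\big(1-\Phi(x\sqrt{R/V})\big).$$
As $R\to\infty$, the right side tends to $-x^2/(2V)>-1$. □

We return to the theorem. By (2.2), $d_n\asymp h_n^{-l}\sqrt{nh_n\log n}$. Hence $\max_{i\le n}W_i/d_n$ is bounded by a nonrandom sequence tending to zero. By $[H1]_p$ and (2.2),
$$\sum_{i\le n}E\Big(\frac{W_i(1+Y_i^{-2})}{d_n}\Big)^k\le C\,nh_n\,(nh_n\log n)^{-k/2},\qquad2\le k\le p/2.\tag{2.4}$$
Continuity gives $E\widehat g_{j,n}\to g_j(t)$, so $r_n\to r(t)$.

(i) Consider the arrays
$$\xi_{ni}=W_i(Y_i^{-1}-r_nY_i^{-2})/d_n\qquad\text{and}\qquad W_iY_i^{-2}/d_n.$$
Both are bounded in modulus by $CW_iY_i^{-2}/d_n+o(1)$. By (2.4) and the assumption on $J$, both satisfy Lemma 2.3(a) with $q=p/2$ and some finite $V$. The second array shows that $\widehat g_{2,n}\to g_2(t)$ almost completely. For the first, $\sum_iE\xi_{ni}=0$, and
$$\widehat r_n^{\,l}(t)-r_n=u_n\Sigma_n/\widehat g_{2,n}\qquad\text{when }\widehat g_{2,n}>0.$$
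This proves (2.3).

If $g_3,g_4$ are continuous at $t$, a change of variables gives
$$d_n^2\sum_iE\xi_{ni}^2=\Big((g_2-2rg_3+r^2g_4)(t)\int K^2+o(1)\Big)\sum_{i\le n}h_i^{1-2l}.$$
Also $d_n^2\sum_i(E\xi_{ni})^2\le C\sum_ih_i^{2-2l}=o(\sum_ih_i^{1-2l})$. By (2.2), $(\log n)\operatorname{Var}\Sigma_n\to\sigma_l^2g_2(t)^2$. The two parts of Lemma 2.3, together with the almost complete convergence of $\widehat g_{2,n}$, give the threshold $\sqrt2\,\sigma_l$.

(ii) Replacing $Y$ by $-Y$ if necessary, assume $r(t)>0$. Let $\varepsilon$ be a constant for which the series defining (2.3) converges, and put
$$\zeta_{ni}=W_i\big(Y_i^{-1}-(r_n-\varepsilon u_n)Y_i^{-2}\big)/d_n.$$
Then $\sum_iE\zeta_{ni}\to\varepsilon g_2(t)$, and $\sum_iE\zeta_{ni}^2\to0$ by (2.4). Set $a=\varepsilon g_2(t)+1$, $c=3a/r(t)$ and
$$B_i=\{W_iY_i^{-2}>cd_n\},\qquad B_i'=\Big\{\sum_{k\ne i}\zeta_{nk}\le a\Big\}\setminus\bigcup_{k\ne i}B_k.$$
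By (2.4), $J_n(c)\to0$. With Chebyshev's inequality, this gives $P(B_i')\ge1/2$ for all $i\le n$ when $n$ is large.

On $B_i$, the variable $Y_i^{-2}$ exceeds a nonrandom sequence tending to infinity. Hence $\zeta_{ni}\le-cr(t)/2<-a$ there, for large $n$. On $B_i\cap B_i'$ we thus have $\sum_k\zeta_{nk}<0$, so $\widehat r_n^{\,l}(t)<r_n-\varepsilon u_n$. The events $B_i\cap B_i'$ are disjoint, and $B_i$ is independent of $B_i'$. Consequently
$$P(|\widehat r_n^{\,l}(t)-r_n|>\varepsilon u_n)\ge J_n(c)/2,$$
and $J(c)<\infty$.

(iii) Fix an integer $N$, write $i'=\lceil i/N\rceil$ and let $\eta=(1-\gamma)/4$. Unimodality and (2.2) give
$$h_i^{-l}K(x/h_i)\le CN^{l\gamma+\eta}\,h_{i'}^{-l}K(x/h_{i'})$$
for all $i$ and $x$, with $C$ independent of $N$. The sequence $(d_n)$ is regularly varying with index $l\gamma+2\eta$, so $d_n\ge\frac12N^{l\gamma+2\eta}d_{n'}$ for large $n$. It follows that $J_n(c)\le NJ_{n'}(cN^\eta/(2C))$ for large $n$. If $J(c_0)<\infty$, choosing $N$ with $cN^\eta/(2C)\ge c_0$ shows that $J(c)<\infty$. □

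**Corollary 2.4.** *Assume $[H2]_2$, $[H3]$, $\int xK(x)dx=0$ and $[H4]$ with $\gamma<1/3$. Then (1.2) holds under $[H1]_p$ for any $p>4(2-\gamma)/(1-\gamma)$, in particular for $p=10$.*

*If $h_n=\delta_n^{1/5}$, then $[H1]_9$ suffices, whereas for every $p<9$ the conclusion (1.2) fails for some law in $\mathcal P(2,p)$.*

*Proof.* By (2.1) and (2.2), $E\widehat g_{j,n}-g_j(t)=O(D_n^{-1}\sum_ih_i^{3-l})=O(h_n^2)$. Thus $r_n-r(t)=O(h_n^2)$. Markov's inequality and (2.4) give
$$J_n(c)\le C\,nh_n(nh_n\log n)^{-p/4}.$$
This is summable if $(1-\gamma)(p/4-1)>1$. For $h_n=\delta_n^{1/5}$ and $p=9$ it is $O(n^{-1}\log^{-5/2}n)$, which is also summable. In both cases Theorem 2.2(i) applies.

For the last claim, take $\max(p,4)<k<9$. Let $T$ be uniform on $[t-1,t+1]$, and let $Y$ be independent of $T$ with $P(Y\le y)=y^k$ on $[0,1]$. This law is in $\mathcal P(2,p')$ for every $p'<k$, and $r_n=r(t)>0$. The set $\{K\ge1/4\}$ has positive measure, so the indices $n/2\le i\le n$ give
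$$J_n(c)\ge c'\,nh_n(nh_n\log n)^{-k/4}=n^{(4-k)/5+o(1)}.$$
Hence $J(c)=\infty$ for every $c$. Since $h_n^2=u_n$, Theorem 2.2(ii) excludes (1.2). □

With fewer moments the estimator has to be changed. For $s>0$ and $2<p\le4$, put
$$\alpha=\frac p2-1,\qquad\rho(s,p)=\Big(1+\frac1s+\frac1\alpha\Big)^{-1}.$$
In particular $\rho(s,4)=s/(2s+1)$.

Fix an integer $m\ge3$, let $\Theta=(0,m)\times(2,4)$, and fix a countable set $S\subset\Theta$, possibly empty. From now on $K$ is a kernel as in (2.1) with $s=m$, and $\kappa=\max(1,\sup|K|)$. The letters $h$ and $b$ range over $\{1,\frac12,\frac14,\dots\}$ and $\{1,2,4,\dots\}$ respectively. Let $U$ be the smallest $b\ge Y^{-2}$, and define $U_i$ likewise. We store the running means
$$G_{j,n}(h,b)=\frac1{nh}\sum_{b/h<i\le n}K\Big(\frac{t-T_i}h\Big)Y_i^{-j}\mathbb I_{\{U_i\le b\}},\qquad\Pi_n(h,b)=\frac1n\sum_{b/h<i\le n}\mathbb I_{\{|T_i-t|\le h,\ U_i=b\}}.$$
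Only $O(\log^2n)$ of these sums are nonempty, and each mean is updated from its previous value and the new observation. For $n\ge3$ and $j=1,2$, we proceed in four steps.

*Step 1: empirical constants.* With $b_n$ the largest $b\le\sqrt n$, put
$$\widehat L_n(s)=\max_{j=1,2}\ \max_{h\ge1/\log n}h^{-s}|G_{j,n}(h,b_n)-G_{j,n}(h/2,b_n)|,$$
$$\widehat M_n(\alpha)=\max_{h\ge1/\log n}h^{-1}\sum_{b\le\log n}b^{1+\alpha}\Pi_n(h,b),\qquad\widehat A_n=\widehat M_n(1)+2.$$

*Step 2: a pilot estimate.* For each $h\ge\delta_n$, take the largest $b\le\sqrt{h/\delta_n}$ and form the closed interval with centre $G_{j,n}(h,b)$ and radius $19\kappa\widehat A_n\sqrt{\delta_n/h}$. Intersect these intervals in increasing order of $h$. Let $\check g_{j,n}$ be the midpoint of the last nonempty intersection.

*Step 3: tested intervals.* Fix an enumeration $(s_k,p_k,A_k)_{k\ge1}$ of $(S\cup(\Theta\cap\mathbb Q^2))\times\mathbb N$. Put $\alpha_k=p_k/2-1$ and $\epsilon_{n,k}=\delta_n^{\rho(s_k,p_k)}$. Take the largest $h$ with $h^{s_k}\le\epsilon_{n,k}$ and the smallest $b$ with $b^{-\alpha_k}\le\epsilon_{n,k}$. If $\widehat L_n(s_k)+\widehat M_n(\alpha_k)\le A_k$, let $I_{j,n,k}$ be the closed interval with centre $G_{j,n}(h,b)$ and radius $C_k\epsilon_{n,k}$, where
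$$C_k=A_k/(1-2^{-s_k})+30\kappa(1+A_k).$$
Otherwise let $I_{j,n,k}=\mathbb R$.

*Step 4: projection.* Take the largest integer $k\le\widehat A_n$ for which $I_{j,n,1}\cap\dots\cap I_{j,n,k}$ is nonempty. Let $\widetilde g_{j,n}$ be the point of this intersection closest to $\check g_{j,n}$. The estimator is
$$\widetilde r_n(t)=\widetilde g_{1,n}/\widetilde g_{2,n}.\tag{2.5}$$

Step 2 is Lepski's method [20] in the form of Goldenshluger and Nemirovski [15]; see also [13]. Testing a countable list of hypotheses until each false one is discarded is an idea found in Dembo and Peres [11]. Confidence statements valid at each fixed law are discussed in [16].

**Theorem 2.5.** *Let $0<s<m$ and $p>2$, and let the law of $(T,Y)$ belong to $\mathcal P(s,p)$. The estimator (2.5) has the following properties.*

*(a) If $p\ge4$, then $\widetilde r_n(t)-r(t)=O_{a.co.}(\delta_n^{s/(2s+1)})$.*

*(b) If $(s,p)\in\Theta$, then $\widetilde r_n(t)-r(t)=O_{a.co.}(n^{-\beta})$ for every $\beta<\rho(s,p)$.*

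*(c) If $(s,p)\in S$, then $\widetilde r_n(t)-r(t)=O_{a.co.}(\delta_n^{\rho(s,p)})$.*

*Proof.* For $0<s'<m$ and $0<\alpha'\le1$, define the following elements of $[0,\infty]$:
$$L(s')=\max_j\sup_hh^{-s'}|\bar g_j(h)-\bar g_j(h/2)|,\qquad M(\alpha')=\sup_hh^{-1}E\big[U^{1+\alpha'}\mathbb I_{\{|T-t|\le h\}}\big].$$
Note that $M(\alpha')$ is finite exactly when $[H1]_{2+2\alpha'}$ holds. The next lemma contains all the probability estimates.

**Lemma 2.6.** *There are events $\Omega_n$ with $P(\Omega_n^c)=O(n^{-2})$ on which, for all $j,h,b$ and $\alpha'$,*
$$|G_{j,n}(h,b)-\bar g_j(h)|\le6\kappa(1+M(\alpha'))\big(b^{-\alpha'}+b\delta_n/h\big).\tag{2.6}$$
*For fixed $s'$ and $\alpha'$, we also have $\widehat L_n(s')\to L(s')$ and $\widehat M_n(\alpha')\to M(\alpha')$ in $[0,\infty]$, uniformly over the outcomes in $\Omega_n$.*

*Proof.* Let $X=h^{-1}K((t-T)/h)Y^{-j}\mathbb I_{\{U\le b\}}$ and $M=M(\alpha')$. Since $|Y|^{-j}\le U$,
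$$|X|\le\frac{\kappa b}h,\qquad|EX|\le\kappa M,\qquad EX^2\le\frac{\kappa^2Mb^{1-\alpha'}}h,\qquad|EX-\bar g_j(h)|\le\kappa Mb^{-\alpha'}.$$
Omitting the first $b/h$ observations gives $|EG_{j,n}(h,b)-EX|\le\kappa Mb\delta_n/h$.

Let $\Omega_n$ be the event on which
$$|G_{j,n}(h,b)-EG_{j,n}(h,b)|\le\sqrt{6\delta_nEX^2}+4\kappa b\delta_n/h\quad\text{for all }j,h,b,$$
$$|\Pi_n(h,b)-P(|T-t|\le h,\ U=b)|\le n^{-1/3}\quad\text{whenever }\max(1/h,b)\le\log n.$$
The first inequality is trivial if $b/h\ge n$. Each of its $O(\log^2n)$ other cases fails with probability at most $2n^{-3}$, by Bernstein's inequality. By Hoeffding's inequality, the second fails with probability $O(n^{-2})$. Hence $P(\Omega_n^c)=O(n^{-2})$. Since $\sqrt{6\delta_nEX^2}\le2\kappa(Mb^{-\alpha'}+b\delta_n/h)$, adding the bounds gives (2.6).

By $[H1]_p$, $M(\alpha_0)$ is finite for some $\alpha_0\in(0,1]$. On $\Omega_n$, (2.6) shows that $\widehat L_n(s')$ differs from the supremum defining $L(s')$, restricted to $h\ge1/\log n$, by $O(n^{-\alpha_0/2}\log^{m+2}n)$. Likewise $\widehat M_n(\alpha')$ differs from $M(\alpha')$, restricted to $h\ge1/\log n$ and $U\le\log n$, by $O(n^{-1/3}\log^3n)$. The restricted quantities increase to $L(s')$ and $M(\alpha')$. □

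Below, "eventually" means on $\Omega_n$ for all $n$ beyond a nonrandom index. Since $g_2(t)>0$, it suffices to show that $|\widetilde g_{j,n}-g_j(t)|$ is eventually at most a constant times the stated rate.

We first claim that, for every fixed $k$,
$$g_j(t)\in I_{j,n,k}\quad\text{eventually}.\tag{2.7}$$
If $L(s_k)+M(\alpha_k)>A_k$, then $I_{j,n,k}=\mathbb R$ eventually, by Lemma 2.6. Suppose instead that $L(s_k)+M(\alpha_k)\le A_k$. Since $\bar g_j(h)\to g_j(t)$, telescoping gives $|\bar g_j(h)-g_j(t)|\le A_kh^{s_k}/(1-2^{-s_k})$. The choices in Step 3 satisfy
$$b\delta_n/h\le4\delta_n\epsilon_{n,k}^{-1/s_k-1/\alpha_k}=4\epsilon_{n,k}.$$
So (2.6) gives $|G_{j,n}(h,b)-g_j(t)|\le C_k\epsilon_{n,k}$, and (2.7) follows.

*Case $M(1)<\infty$.* Eventually $M(1)+1\le\widehat A_n\le M(1)+3$. By (2.6) with $\alpha'=1$, each centre in Step 2 is within $18\kappa\widehat A_n\sqrt{\delta_n/h}$ of $\bar g_j(h)$. Let $h_*$ be the largest $h$ with $Ch^s\le\sqrt{\delta_n/h}$, where $C\ge1$ is a constant for (2.1). Then $h_*\asymp\delta_n^{1/(2s+1)}$, and all the intervals of Step 2 with $h\le h_*$ contain $g_j(t)$. Therefore $\check g_{j,n}$ lies in the interval indexed by $h_*$, and
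$$|\check g_{j,n}-g_j(t)|\le C'\delta_n^{s/(2s+1)}.$$
Step 4 uses only indices $k\le M(1)+3$. By (2.7), it eventually projects onto an interval containing $g_j(t)$, which cannot increase the error. This proves (a). It also proves (b) and (c) in this case, because $\rho(s,p)\le s/(2s+1)$.

*Case $M(1)=\infty$.* Now $p<4$ and $\widehat A_n\to\infty$. By (2.7), for every fixed $k$ the first $k$ intervals eventually have a common point. Hence $\widetilde g_{j,n}\in I_{j,n,k}$ eventually.

If $(s,p)$ is rational or lies in $S$, choose $k$ with $(s_k,p_k)=(s,p)$ and $A_k>L(s)+M(\alpha)$. This sum is finite by (2.1) and $[H1]_p$. The $k$th test is eventually passed, so $|\widetilde g_{j,n}-g_j(t)|\le2C_k\delta_n^{\rho(s,p)}$. This proves (c). For (b), apply the same conclusion to a rational pair $(s',p')\in\Theta$ with $s'\le s$, $p'\le p$ and $\rho(s',p')>\beta$. □

The next theorem shows that the rates in (a) and (c) are optimal, logarithm included. It also shows that the loss in (b) cannot be removed.

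**Theorem 2.7.** *Let $\bar r_n$ be any estimator based on the first $n$ observations, recursive or not.*

*(i) For $s>0$ and $2<p\le4$, there are a constant $c>0$, depending only on $(s,p)$, and a law in $\mathcal P(s,p)$ such that*
$$\sum_nP\big(|\bar r_n-r(t)|>c\,\delta_n^{\rho(s,p)}\big)=\infty.$$
*For $p=4$, the law can be chosen with $4/3\le Y\le4$.*

*(ii) Suppose that $\bar r_n$ has property (b) of Theorem 2.5 for every $(s,p)\in\Theta$ and every law in $\mathcal P(s,p)$. Let $S\subset\Theta$ be an uncountable Borel set and let $\ell_n=n^{o(1)}$. Then there are $(s,p)\in S$ and a law in $\mathcal P(s,p)$ such that*
$$\limsup_nP\big(|\bar r_n-r(t)|>\ell_nn^{-\rho(s,p)}\big)>0.$$

*Proof.* We build one law from perturbations at successive scales, as is usual for individual lower bounds [2]. At each scale, a change of $g_2$ is either real or compensated by a rare atom. The rare atom is the device used for means in [13].

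Take $t=0$ and $T$ uniform on $[-1,1]$. Let $\nu$ be the uniform law on $\{\frac14,\frac12,\frac34\}$. Let $\lambda_0,\lambda_1,\lambda_2$ be the signed measures on these three points with $\int x^id\lambda_j=\mathbb I_{\{i=j\}}$ for $0\le i,j\le2$. They exist because the Vandermonde matrix is invertible.

A *stage* consists of a type $\omega\in\{0,1\}$ and numbers $z_0>0$, $z_1\ge1$ and $0<\Delta\le\Delta_*$, where $\Delta_*$ is a small absolute constant. Put $v=1+z_0+z_1$ and $B=\Delta^{-z_1/2}$. With $\mathbf d_B$ the unit mass at $B$, let
$$\mu=\Delta B^{-2}(\mathbf d_B-\lambda_0-B\lambda_1)-\Delta\lambda_2\quad\text{if }z_1>1,\qquad\mu=0\quad\text{if }z_1=1.$$
The moments of $\mu$ of orders $0,1,2$ vanish. The perturbation of the stage at the point $u$ is
$$-\Delta\lambda_2\,\mathbb I_{\{|u|\le\Delta^{z_0}\}}\quad\text{for type }0,\qquad\mu\,\mathbb I_{\{\Delta^v<|u|\le\Delta^{z_0}\}}\quad\text{for type }1.$$
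A finite or infinite sequence of stages is *admissible* if
$$\Delta_{k+1}\le\Delta_k/10\qquad\text{and}\qquad\Delta_{k+1}^{z_{0,k+1}}\le\Delta_k^{2v_k}.$$
For such a sequence, let the conditional law of $1/Y$ given $T=u$ be $\nu$ plus all the perturbations. For small $\Delta_*$, this is a probability measure with mass at least $1/4$ at each of the three points. Moreover $g_1=1/4$ on $[-1,1]$, and
$$g_2(u)=\frac7{48}-\frac12\sum_{k:\,\omega_k=0}\Delta_k\,\mathbb I_{\{|u|\le\Delta_k^{z_{0,k}}\}}\in\Big[\frac18,\frac7{48}\Big].\tag{2.8}$$

**Lemma 2.8.** *Let $s>0$, $2<p\le4$ and $(x_0,x_1)=(1/s,1/\alpha)$. If $z_{\omega_k,k}\le x_{\omega_k}$ for all but finitely many $k$, then the law belongs to $\mathcal P(s,p)$.*

*Proof.* The annuli of the stages of type 1 are disjoint, and outside them $|Y|^{-1}\le1$. On the annulus of stage $k$, the conditional moment of $|Y|^{-p}$ is at most $1+\Delta_kB_k^{p-2}=1+\Delta_k^{1-\alpha z_{1,k}}$. This is at most $2$ for all but finitely many such $k$, which gives $[H1]_p$.

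By (2.8), $g_2(u)-g_2(0)$ is half the sum of $\Delta_k$ over the stages of type 0 with $\Delta_k^{z_{0,k}}<|u|$. For small $|u|$, each of them has $z_{0,k}\le1/s$, and hence $\Delta_k\le|u|^s$. The terms decrease geometrically, which gives $[H2]_s$. □

**Lemma 2.9.** *There is an absolute constant $C_0$ with the following property. Fix $n$, an admissible finite sequence, and admissible numbers $z_0,z_1,\Delta$ for the next stage. The type of this stage can be chosen so that, under every admissible continuation,*
$$P(|\bar r_n-r(0)|>\Delta)\ge\tfrac14e^{-C_0n\Delta^v}-n\Delta^{2v}.\tag{2.9}$$

*Proof.* Let $P_0$ and $P_1$ be the laws that end with this stage, of type 0 and 1. We bound $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$.

Consider the annulus $\Delta^v<|u|\le\Delta^{z_0}$. If $z_1>1$, the conditional laws there differ by an atom of mass $\Delta^{1+z_1}$ and by $O(\Delta/B)$ in three masses that are at least $1/4$. If $z_1=1$, they differ by $O(\Delta)$ in those masses. In both cases their squared Hellinger distance is $O(\Delta^{1+z_1})$. The annulus has probability at most $\Delta^{z_0}$, the inner interval has probability $\Delta^v$, and the laws agree elsewhere. Hence $H^2\le C_0\Delta^v/2\le1$ for a suitable $C_0$ and small $\Delta_*$.

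By Le Cam's inequality [24, Section 2.4], the two error probabilities of any test based on $n$ observations add up to at least
$$\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-C_0n\Delta^v}.$$
On the interval in (2.8), the derivative of $g\mapsto1/(4g)$ has modulus between $11$ and $16$. So the values of $r(0)$ under $P_0$ and $P_1$ differ by more than $4\Delta$. Under one of these laws, $|\bar r_n-r(0)|>2\Delta$ therefore has probability at least $\frac14e^{-C_0n\Delta^v}$. Choose that type.

A continuation changes $g_2(0)$ by at most $\Delta/18$, and hence $r(0)$ by less than $\Delta$. It changes the law only on $\{|T|\le\Delta^{2v}\}$, so it changes probabilities for the sample by at most $n\Delta^{2v}$. □

(i) At every stage take $(z_0,z_1)=(1/s,1/\alpha)$, so that $1/v=\rho(s,p)$. Take $\Delta_k^v=\delta_{N_k}/(4C_0)$, where $N_k\ge2N_{k-1}$ is large enough for admissibility. For $N_k\le n<2N_k$ and $N_k$ large, the right side of (2.9) is at least
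$$\tfrac14(N_k+1)^{-1/2}-O(N_k^{-1}\log^2N_k)\ge2/N_k.$$
One type serves at least half of these $n$, and we choose it. The resulting law lies in $\mathcal P(s,p)$ by Lemma 2.8. With $c=(4C_0)^{-1/v}$ we have $\Delta_k\ge c\delta_n^{1/v}$ for $n\ge N_k$, so each block contributes at least $1$ to the series. If $p=4$, then $\mu=0$ at all stages and $1/Y\in\{\frac14,\frac12,\frac34\}$.

(ii) Use the coordinates $x=(x_0,x_1)=(1/s,1/\alpha)$. In them $\Theta=(1/m,\infty)\times(1,\infty)$ and $\rho(x)=1/(1+x_0+x_1)$. Every uncountable Borel subset of the plane contains an uncountable compact set [19, Theorem 13.6]. Let $F_0\subset S$ be such a set. One of its two projections is uncountable. We treat the case where this is the projection on $x_0$; in the other case, exchange the indices 0 and 1 in both coordinates and types. Call a set *large* if its projection on $x_0$ is uncountable.

Suppose that $k-1$ stages and a large compact set $F_{k-1}\subset F_0$ have been chosen. Take $z_0$ strictly between two condensation points of its projection. Then
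$$F^0=F_{k-1}\cap\{x_0\ge z_0\}$$
is large, and so is $F_{k-1}\cap\{x_0<z_0\}$. A countable union of sets that are not large is not large. Hence there are $\eta_k>0$ and $z_1\ge\min_{F_0}x_1$ for which
$$F^1=F_{k-1}\cap\{x_0\le z_0-2\eta_k,\ z_1\le x_1\le z_1+\eta_k\}$$
is large. On $F^1$ we have $1+x_0+x_1\le v_k-\eta_k$, where $v_k=1+z_0+z_1$.

For stage $k$, use these $z_0,z_1$ and $\Delta_k=N_k^{-1/v_k}$. Choose the integer $N_k>N_{k-1}$ so large that the stage is admissible and
$$\Delta_k\ge\ell_{N_k}N_k^{-1/(v_k-\eta_k)}.\tag{2.10}$$
Choose $\omega_k$ by Lemma 2.9 with $n=N_k$, and put $F_k=F^{\omega_k}$. The law defined by all the stages satisfies
$$\liminf_kP(|\bar r_{N_k}-r(0)|>\Delta_k)\ge\tfrac14e^{-C_0}.\tag{2.11}$$

Suppose that $\omega_k=0$ for all large $k$. Then $z_{0,k}$ is eventually increasing and has a finite limit $x_0'$. Choose $x_1'<\min_{F_0}x_1$ with $x'=(x_0',x_1')\in\Theta$. By Lemma 2.8, the law belongs to the class indexed by $x'$. But $\liminf v_k>1+x_0'+x_1'$, so $\Delta_kN_k^\beta\to\infty$ for some $\beta<\rho(x')$. Then (2.11) contradicts property (b).

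Thus $\omega_k=1$ infinitely often. By compactness, there is $x\in\bigcap_kF_k\subset S$. It satisfies $z_{\omega_k,k}\le x_{\omega_k}$ for every $k$, so the law belongs to the class indexed by $x$. Whenever $\omega_k=1$, (2.10) gives $\Delta_k\ge\ell_{N_k}N_k^{-\rho(x)}$. The conclusion follows from (2.11). □

**Corollary 2.10.** *Let $S\subset\Theta$ be a Borel set. An estimator with properties (b) and (c) of Theorem 2.5 exists if and only if $S$ is countable. It can then be chosen recursive, with $O(\log^2n)$ stored numbers, and with property (a) as well.*

*Proof.* Combine Theorem 2.5 with Theorem 2.7(ii) for $\ell_n=\log(n+1)$. □

## 3. Numerical illustration

The values in this section follow from the theorems; no simulation is involved. Let $T$ be uniform on $[t-1,t+1]$ and let
$$Y=\varphi(T)\,\xi,$$
where $\varphi$ is positive and twice continuously differentiable on that interval, and $\xi$ is an independent gamma variable with shape $k>2$. Then $[H1]_p$ holds exactly for $p<k$. Theorem 2.7 of [21] therefore applies for no value of $k$.

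We have $P(Y^{-2}>x\mid T)\asymp x^{-k/2}$ for $x\ge1$. In (1.1), take the Epanechnikov kernel and $h_n=\delta_n^{1/5}$. As in the proof of Corollary 2.4, $J_n(c)\asymp nh_n(nh_n\log n)^{-k/4}$, which is summable exactly when $k\ge9$. Theorems 2.2 and 2.5 give Table 1.

**Table 1.** Almost complete rates in the gamma model.

| Shape | Estimator (1.1) | Estimator (2.5) |
|---|---|---|
| $2<k\le4$ | not covered by Theorem 2.2 | $n^{-\beta}$ for every $\beta<\frac{2(k-2)}{3k-2}$ |
| $4<k<9$ | does not attain $\delta_n^{2/5}$ | $\delta_n^{2/5}$ |
| $k\ge9$ | $\delta_n^{2/5}$ | $\delta_n^{2/5}$ |

## 4. Conclusion

At its best bandwidth, the recursive relative estimator of [21] keeps its almost complete rate under nine inverse moments, and can lose it under any smaller order. The estimator (2.5) obtains that rate under four, without a choice of bandwidth. For smoothness below a prescribed bound, it has the optimal rate when $p\ge4$ and every smaller exponent when $2<p<4$. In the second range, the exact rate can be added on any countable set of parameters, and on no uncountable Borel set. These results concern independent data, one point $t$ and one fixed law. No uniformity over $\mathcal P(s,p)$ is claimed, and the constants in (2.5) have not been tuned for small samples.
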